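# On the Convergence of Pessimistic Value Iteration: A Sharp Threshold in the Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic value iteration (PEVI) for discounted offline reinforcement learning (RL) repeats a penalized least-squares backup until it converges. Such backups can expand distances, so the loop might never stop. This paper determines when it does in $d$-dimensional linear MDPs. With independent transitions and a bounded number of actions, the critical penalty scale is $\beta\asymp\sqrt d/(1-\gamma)$, up to absolute constants. Above this scale, the penalty makes the backup contract a relative distance. PEVI then converges geometrically to a unique fixed point, whatever the size and coverage of the dataset. Below it, sampling noise can make PEVI oscillate forever in a well-specified model with two actions. Polynomially below it, finding an approximate fixed point is PPAD-hard under randomized reductions. For a fixed penalty, the critical discount factor therefore satisfies $1-\gamma\asymp\sqrt d/\beta$.

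## 1 Introduction

Offline RL methods often control estimation error with an uncertainty penalty, a lowered "guidance" discount factor, or both. Hu et al. (2022) study the combination through a discounted version of PEVI (Jin et al., 2021). They analyze the fixed point of this algorithm and describe a trade-off between statistical error and the bias of a short horizon.

Finite-horizon PEVI stops after one backward pass, but the discounted version has to converge. Hu et al. assert that its operator is a contraction when the ridge parameter is large, and then set that parameter to one. This step needs an argument, because regression weights can be negative and their absolute sum can far exceed one. The penalty also seems unable to help, since it is the same in every iteration and cancels in the difference of two $Q$-estimates. We ask:

> *Does pessimism make least-squares value iteration converge, and how large a discount factor can a given penalty support?*

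We show that it does, and Table 1 gives the threshold. The reason is that a backup can expand distances only at uncertain state-action pairs. The penalty lowers the value of exactly those pairs. When differences are measured relative to the shortfall from a fixed ceiling, the larger shortfall absorbs the expansion.

| Penalty scale | Behavior of PEVI |
|---|---|
| $\beta\ge C\sqrt d/(1-\gamma)$ | Converges in every instance (Theorem 3.4) |
| $\beta\le c\sqrt d/(1-\gamma)$ | Can oscillate forever (Theorem 3.5) |
| $\beta\le d^{1/2-\alpha}/(1-\gamma)$ | Fixed points are PPAD-hard to approximate (Theorem 3.7) |

*Table 1. Results for two actions, independent transitions, $\gamma\ge1/2$, large $d$ and constant confidence.*

### 1.1 Related Works

**Role of the discount factor.** A lower discount reduces approximation error (Petrik and Scherrer, 2008) and model overfitting (Jiang et al., 2015). Hu et al. (2022) bring this view to offline RL. We study the effect of the discount on the convergence of their algorithm.

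**Stability of fitted value iteration.** Least-squares value iteration can diverge (Tsitsiklis and Van Roy, 1996). Known remedies include nonexpansive regression (Gordon, 1995) and sufficiently strong ridge regularization (Zhang et al., 2021). For linear Q-learning, Meyn (2024) proves boundedness and existence of a fixed point under a special training policy. In linear MDPs, Hong and Tewari (2025) observe that regression can amplify differences between value functions, and add a clipping step to control them. We know of no earlier result in which the uncertainty penalty itself forces convergence.

**Discounted offline RL.** The tabular pessimistic operator of Li et al. (2024) is a sup-norm contraction, but there the empirical transitions are probability distributions. For linear models, Uehara and Sun (2022) solve a max-min problem over models. Neu and Okolo (2024) efficiently obtain error of order $d(1-\gamma)^{-2}N^{-1/2}$ from $N$ samples, up to logarithmic and coverage factors. They use about $N$ iterations and return a randomly selected softmax iterate. We obtain this order with a deterministic stationary policy and a number of iterations logarithmic in $N$, although our coverage coefficient is more demanding than theirs.

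**Proof techniques.** Our distance is a function of the metric of Thompson (1963). Weighting by a cost-to-go is also classical for stochastic shortest paths (Bertsekas and Tsitsiklis, 1996). Our covering argument and performance bound follow Jin et al. (2020; 2021). The hardness reduction starts from Deligkas et al. (2022).

## 2 Preliminaries

Consider an MDP with a finite state space $\mathcal S$, $A$ actions, deterministic rewards $r\in[0,1]$ and discount $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$, and let $V^\pi$ be the value function of policy $\pi$. Functions carry the sup norm and vectors the Euclidean norm. The letters $C,c$ denote positive absolute constants, which may change between statements. No bound depends on $|\mathcal S|$.

**Definition 2.1 (Linear MDP; Jin et al., 2020).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that
$$P(s'|s,a)=\phi(s,a)^\top\mu(s'),\qquad r(s,a)=\phi(s,a)^\top\theta.$$
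Here $\|\theta\|\le\sqrt d$, and $\mu f:=\sum_{s'}\mu(s')f(s')$ satisfies $\|\mu f\|\le\sqrt d\,\|f\|$ for every $f$.

The dataset is $(s_\tau,a_\tau,r_\tau,s'_\tau)_{\tau=1}^N$. It is *independent* if, given all the pairs $(s_\tau,a_\tau)$, the successors $s'_\tau$ are independent with laws $P(\cdot|s_\tau,a_\tau)$. It is *adaptive* if each $s'_\tau$ has this law given $(s_\tau,a_\tau)$ and the earlier transitions. Trajectory data are adaptive.

### 2.1 Pessimistic Value Iteration

Fix $\lambda\in(0,1]$ and $\beta\ge0$. With $\phi_\tau=\phi(s_\tau,a_\tau)$, let
$$\Lambda=\lambda I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \hat w(V)=\Lambda^{-1}\sum_\tau\phi_\tau\big(r_\tau+\gamma V(s'_\tau)\big),\qquad \Gamma=\beta\|\phi\|_{\Lambda^{-1}}.$$
The pessimistic backup of $V\in[0,H]^{\mathcal S}$ is
$$Q_V=\phi^\top\hat w(V)-\Gamma,\qquad TV(s)=\operatorname{clip}_{[0,H]}\max_aQ_V(s,a).$$

**Algorithm 1 (PEVI).** Start from $V_0=0$. At iteration $k$, let $\pi_k$ be a deterministic greedy policy for $Q_{V_k}$, and set $V_{k+1}=TV_k$.

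This is Algorithm 1 of Hu et al. (2022) with the truncation of Jin et al. (2021) made explicit. The analysis of Hu et al. also takes the iterates to lie in $[0,H]$.

Let $\mathcal V$ consist of the functions
$$V^w=\operatorname{clip}_{[0,H]}\max_a(\phi^\top w-\Gamma),\qquad \|w\|\le H\sqrt{N/\lambda}.$$
It contains $0$. It also contains the range of $T$, since comparing the ridge objective at $\hat w(V)$ and at zero gives $\lambda\|\hat w(V)\|^2\le NH^2$.

## 3 Theoretical Analysis

We first show that a large enough penalty stabilizes PEVI. We then show that the required size is optimal.

### 3.1 Stabilization Effect

Let $E_V=\phi^\top\hat w(V)-r-\gamma PV$ be the estimation error. The usual analysis asks the penalty to dominate $E_V$. We also ask it to dominate the increments of $E_V$.

**Definition 3.1.** The penalty $\Gamma$ is a *Lipschitz quantifier at resolution $\eta\ge0$* if, for all $V,V'\in\mathcal V$ and at all state-action pairs,
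$$|E_V|\le\frac\Gamma3,\qquad |E_V-E_{V'}|\le\frac{\Gamma}{3H}\max\{\|V-V'\|,\eta\}.\tag{1}$$

Even at $\eta=0$, this only gives the sup-norm Lipschitz constant $\gamma+\Gamma/(3H)$, which exceeds one when $\Gamma>3$. We therefore use the relative distance
$$D(V,V')=\max_s\frac{|V(s)-V'(s)|}{2H-\max\{V(s),V'(s)\}}.$$
The quantity $\log(1+D)$ is Thompson's metric between $2H-V$ and $2H-V'$. On $[0,H]^{\mathcal S}$ we have $\|V-V'\|/(2H)\le D(V,V')\le1$.

**Lemma 3.2.** *Under (1), all $V,V'\in\mathcal V$ satisfy*
$$D(TV,TV')\le\frac{1+\gamma}2\max\Big\{D(V,V'),\frac\eta{2H}\Big\}.$$

*Proof.* Let $D_0$ be the maximum on the right. Then $V-V'\le D_0(2H-V)$ pointwise, and $\max\{\|V-V'\|,\eta\}\le2HD_0$. The second part of (1) gives
$$Q_V-Q_{V'}\le D_0\big(2\gamma H-\gamma PV+\tfrac23\Gamma\big).$$
The first part gives
$$Q_V\le1+\gamma PV-\tfrac23\Gamma\le H.\tag{2}$$
Since $\gamma H=H-1$, these combine to $Q_V-Q_{V'}\le D_0(2H-1-Q_V)$.

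Suppose $TV(s)>TV'(s)$. Then $TV(s)>0$, so (2) implies $TV(s)=Q_V(s,a)$ for a greedy action $a$. It also implies $TV'(s)\ge Q_{V'}(s,a)$. Hence
$$TV(s)-TV'(s)\le D_0\big(2H-1-TV(s)\big)\le D_0\Big(1-\frac1{2H}\Big)\big(2H-TV(s)\big).$$
The opposite case is symmetric, and $1-1/(2H)=(1+\gamma)/2$. ∎

Exact convergence needs (1) at resolution zero. We obtain this by bounding the pseudo-dimension of the normalized differences $(V-V')/\|V-V'\|$.

**Lemma 3.3.** *Let $\delta\in(0,1)$. For $\eta\in(0,1]$, put $\zeta=\log\frac{2dN(H+\beta)}{\lambda\delta\eta}$. In each of the following cases, (1) holds with probability at least $1-\delta$.*

1. *The data are independent, $\eta=0$, and $\beta\ge CH\sqrt{d\log(2A)+\log(1/\delta)}$.*
2. *The data are independent, $\eta\in(0,1]$, and $\beta\ge CH\sqrt{d\zeta}$.*
3. *The data are adaptive, $\eta\in(0,1]$, and $\beta\ge CHd\sqrt\zeta$.*

*Proof.* See Appendix A.1. ∎

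**Theorem 3.4.** *In each case of Lemma 3.3, the following statements hold together with probability at least $1-\delta$.*

*(a) For every $k$,*
$$\epsilon_k:=\|V_{k+1}-V_k\|\le\max\Big\{2H\Big(\frac{1+\gamma}2\Big)^k,\eta\Big\}.$$

*(b) In case 1, $T$ has a unique fixed point $\hat V$, and $\|V_k-\hat V\|\le2H(\frac{1+\gamma}2)^k$.*

*(c) Suppose a policy $\pi$ and a state $s$ satisfy*
$$(1-\gamma)\,\mathbb E_\pi\Big[\sum_t\gamma^t\phi(s_t,a_t)\phi(s_t,a_t)^\top\Big|s_0=s\Big]\preceq\frac{c^\dagger}N\sum_\tau\phi_\tau\phi_\tau^\top.$$
*Then, for every $k$,*
$$V^\pi(s)-V^{\pi_k}(s)\le\tfrac43\beta H\sqrt{c^\dagger d/N}+2H\epsilon_k.$$

*Proof.* See Appendix A.2. ∎

Parts (a) and (b) need no coverage and no minimum sample size. For bounded $A$ and constant $\delta$, case 1 gives suboptimality $O(dH^2\sqrt{c^\dagger/N}+H/N)$ after $O(H\log(2HN))$ backups.

Case 3 with $\eta=1/N$ covers the penalty of Hu et al. (2022), provided their absolute constant is large enough. It justifies their algorithm once the loop is stopped at that tolerance. If performance is evaluated at a discount $\gamma_e\ge\gamma$, the bound in (c) increases by at most $(1-\gamma_e)^{-1}-H$, as in Jiang et al. (2015).

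### 3.2 Oscillation Effect

With only two actions, one might expect regression errors to average out, making the factor $\sqrt d$ unnecessary. However, a maximum over two actions can read the sign of an earlier regression error. The next backup can then align about $d$ errors, while their combined uncertainty grows only as $\sqrt d$.

**Theorem 3.5.** *Let $\gamma\in[1/2,1)$, $\lambda\in(0,1]$, $\beta\ge0$ and $d\ge C\max\{1,\beta/H\}^2$. There are a two-action linear MDP of dimension $d$ and a fixed list of state-action pairs with the following property. With probability at least $0.9$ over independent successors, for all sufficiently large $k$,*
$$\|V_{k+1}-V_k\|\ge\frac c{\max\{1,\beta/H\}}.$$
*If $\beta\ge H$, then also $|V^{\pi_{k+1}}(s_0)-V^{\pi_k}(s_0)|\ge H/12$ at a fixed state $s_0$. Such instances exist with arbitrarily large $N$.*

*Proof.* See Appendix B.3. ∎

The ridge parameter can be arbitrarily small, so the oscillation does not come from ridge bias. Combining Theorems 3.4 and 3.5 locates the critical discount.

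**Corollary 3.6.** *Consider two actions and independent data, with $d\ge C$ and $\beta\ge C\sqrt d$. If $1-\gamma\ge C\sqrt d/\beta$, PEVI converges with probability at least $0.9$ in every instance. If $1-\gamma\le c\sqrt d/\beta$, it fails to converge with probability at least $0.9$ in some instance.*

A fixed point always exists by Brouwer's theorem. Polynomially below the threshold, finding one is hard even for a solver that knows the true model.

**Theorem 3.7.** *Fix rational $\gamma\in[1/2,1)$ and $\lambda\in(0,1]$, and fix $\alpha\in(0,1/2)$. Let the penalty scales $\beta_d\in[0,Hd^{1/2-\alpha}]$ be rational and computable in time polynomial in $d$.*

*Suppose a randomized polynomial-time algorithm receives any explicit two-action linear MDP and an independent dataset drawn from it. Suppose that, with probability at least $1/2$, it returns $V\in[0,H]^{\mathcal S}$ with*
$$\|TV-V\|\le\frac1{4000\sqrt d}.$$
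*Then every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* See Appendix B.4. ∎

This theorem concerns the PEVI equation. It does not say that finding a good policy by another method is hard.

## 4 Conclusion

The uncertainty penalty makes discounted PEVI converge once $\beta(1-\gamma)$ exceeds a constant multiple of $\sqrt d$. This condition is sharp for independent data and a bounded number of actions. Hu et al. (2022) observe experimentally that stronger regularization favors a higher discount. Our threshold moves in the same direction, although it is a worst-case statement about linear models.

Two questions remain open: (i) Is the factor $\sqrt{\log A}$ needed for exact convergence? (ii) Do adaptive data need a penalty of order $dH$, or does $\sqrt d\,H$ suffice?

## Appendix A. Proofs for Section 3.1

### A.1 Proof of Lemma 3.3

Put $z_\tau=\Lambda^{-1/2}\phi_\tau$, so that $\sum_\tau z_\tau z_\tau^\top\preceq I$. Define the linear map
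$$Z(f)=\sum_\tau z_\tau\big(f(s'_\tau)-Pf(s_\tau,a_\tau)\big).$$
Substituting $r+\gamma PV=\phi^\top(\theta+\gamma\mu V)$ into $\hat w(V)$ gives
$$E_V=\phi^\top\Lambda^{-1/2}\Big(\gamma Z(V)-\lambda\Lambda^{-1/2}(\theta+\gamma\mu V)\Big).$$
We have $\|\lambda\Lambda^{-1/2}\|_{\rm op}\le1$ and $\|\theta+\gamma\mu V\|\le H\sqrt d$. Suppose that
$$\|Z(V-V')\|\le K\max\{\|V-V'\|,\eta\}\quad\text{for all }V,V'\in\mathcal V.\tag{3}$$
Taking $V'=0$ gives $\|Z(V)\|\le KH$. Both parts of (1) then follow whenever $\beta\ge3H(K+\sqrt d)$. It remains to prove (3) with a suitable $K$.

**Case 1.** Condition on the pairs $(s_\tau,a_\tau)$, which fixes $\Gamma$ and $\mathcal V$. Let $\mathcal F$ consist of the functions $t(V^w-V^{w'})$, $t\in\mathbb R$, that have sup norm at most one.

Suppose $\mathcal F$ shatters $n\ge2d+1$ state-threshold pairs. At each state, $V^w$ equals one of $A+2$ affine functions of $w$: the $A$ action scores, $0$, or $H$. The signs of their pairwise differences determine which one.

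Any $k\ge p$ affine functions on $\mathbb R^p$ have at most $\sum_{j\le p}2^j\binom kj\le(2ek/p)^p$ sign vectors in $\{-,0,+\}^k$. So the pairs $(w,w')$ split into at most $(2en(A+2)^2/d)^{2d}$ classes on which all these choices are fixed. Within one class, the $n$ values of $t(V^w-V^{w'})$ are linear in $(tw,tw',t)\in\mathbb R^{2d+1}$. Applying the sign bound again yields
$$2^n\le\big(2en(A+2)^2/d\big)^{5d}.$$
Hence $\mathcal F$ has pseudo-dimension at most $Cd\log(2A)$.

For a unit vector $v$, let $Y_v=\sup_{f\in\mathcal F}v^\top Z(f)$. Since $\sum_\tau(v^\top z_\tau)^2\le1$, Lemma C.1 gives $\mathbb EY_v\le C\sqrt{d\log(2A)}$. Changing one successor changes $Y_v$ by at most $2|v^\top z_\tau|$. McDiarmid's inequality therefore gives $\Pr(Y_v>\mathbb EY_v+x)\le e^{-x^2/2}$.

Take a $1/2$-net of the unit sphere with at most $5^d$ points. By a union bound over the net, with probability at least $1-\delta$,
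$$\sup_{f\in\mathcal F}\|Z(f)\|\le2\max_vY_v\le C\sqrt{d\log(2A)+\log(1/\delta)}.$$
By homogeneity, this is (3) with $\eta=0$.

**Cases 2 and 3.** A member of $\mathcal V$ is determined by $w$ and $M=\beta^2\Lambda^{-1}$, where $\|M\|_F\le\sqrt d\beta^2/\lambda$. Changing these parameters changes the function by at most $\|w-w'\|+\|M-M'\|_F^{1/2}$.

Put $\epsilon=\eta/(4\sqrt N)$. Covering both parameters gives a deterministic $\epsilon$-cover $\mathcal N$ with $\log|\mathcal N|\le Cd^2\zeta$. In case 2 we condition on the pairs and cover only $w$, which gives $\log|\mathcal N|\le Cd\zeta$.

By Lemma C.2, with probability at least $1-\delta$, every difference $f$ of two members of $\mathcal N$ satisfies $\|Z(f)\|\le K_0\|f\|$, where
$$K_0^2=1+2\log(|\mathcal N|^2/\delta)+d\log(1+N/\lambda).$$
Every function $f$ satisfies $\|Z(f)\|\le2\sqrt N\|f\|$. Approximating $V$ and $V'$ in $\mathcal N$ now gives
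$$\|Z(V-V')\|\le K_0(\|V-V'\|+2\epsilon)+4\epsilon\sqrt N.$$
This proves (3) with $K=3K_0$. ∎

### A.2 Proof of Theorem 3.4

Work on the event (1). Lemma 3.2 and induction give
$$D(V_{k+1},V_k)\le\max\Big\{\Big(\frac{1+\gamma}2\Big)^k,\frac\eta{2H}\Big\},$$
which proves (a).

If $\eta=0$, the iterates form a Cauchy sequence. Their limit is a fixed point because $T$ is continuous. Every fixed point lies in $\mathcal V$, so Lemma 3.2 gives uniqueness and the rate in (b).

For (c), inequalities (1) and (2) imply, for all $s$ and $a$,
$$\big(r+\gamma PV_k-\tfrac43\Gamma\big)(s,a)\le V_{k+1}(s)\le(r+\gamma PV_k)(s,\pi_k(s)).$$
Replace $V_k$ by $V_{k+1}$ on each side, at a cost of $\epsilon_k$. Iterating the left inequality along $\pi$ and the right one along $\pi_k$ gives
$$V^\pi(s)-V^{\pi_k}(s)\le\tfrac43\mathbb E_\pi\sum_t\gamma^t\Gamma(s_t,a_t)+2H\epsilon_k.$$
Let $\Sigma$ be the matrix on the left of the coverage condition. Then $\Sigma\preceq c^\dagger\Lambda/N$. By Jensen's inequality, the expectation is at most $\beta H\sqrt{\operatorname{tr}(\Lambda^{-1}\Sigma)}\le\beta H\sqrt{c^\dagger d/N}$. ∎

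## Appendix B. Proofs for Section 3.2

Both proofs make PEVI simulate a network of $m$ threshold units. The network is specified by affine maps
$$\ell_j(X)=c_j+\sum_{l=1}^mW_{jl}X_l,\qquad |c_j|\le3,\quad\sum_l|W_{jl}|\le4,\qquad j=1,\dots,m.$$
Throughout this appendix $H\ge2$.

### B.1 The Construction

We use features of norm at most $2$ and ridge parameter $\lambda'=4\lambda\le4$. Halving the features and doubling $\theta$ and $\mu$ gives the same MDP and the same $Q_V$, with ridge parameter $\lambda$.

**Parameters.** Set
$$u=\frac1{8\max\{1,\beta/H\}},\qquad\kappa=\frac u9,\qquad b=\frac1{2000}.$$
Choose an integer $n$ between $1800\kappa^{-2}\log(40m)$ and twice that number. Then $\kappa\sqrt n\ge81$.

Choose an integer $N_0\ge n$ so large that, with $\nu=N_0/(N_0+\lambda')$,
$$\iota:=(1-\nu)H+\frac\beta{\sqrt{N_0}}\le\frac1{32H}.$$
Any $N_0\ge n+CH^2(1+\beta)^2$ works. An offset $\rho\in[-1/16,1/16]$ will be chosen later. Let $I_1,\dots,I_m$ be disjoint index sets of size $n$.

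**Model.** Take orthonormal vectors $e_G,e_R,e_O,e_*$, together with $f_i,e_i$ for each index $i$. The following table defines $\theta$ and $\mu$. They vanish on all remaining coordinates.

| Coordinate | Reward | Transition measure |
|---|---|---|
| $e_G$ | 1 | point mass at $G$ |
| $e_R$ | 1 | point mass at $O$ |
| $e_O$ | 0 | point mass at $O$ |
| $f_i$ | 0 | uniform on $(i,+),(i,-)$ |
| $e_i,\ e_*$ | 0 | zero |

The actions are $a=\pm1$. The states $G,R,O$ have features $e_G,e_R,e_O$ under both actions. For each $i$ there is a *probe state* with features $f_i+ae_i$, and there are two *cell states* $(i,\sigma)$, $\sigma=\pm1$.

**Data.** Sample each of $G,R,O$ exactly $N_0$ times. Sample each action of each probe state once. Then $\Lambda$ is diagonal. Its entries are $N_0+\lambda'$ on $e_G,e_R,e_O$, they are $2+\lambda'$ on $f_i,e_i$, and they are $\lambda'$ elsewhere.

**Cell features.** Define
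$$\bar e_i=\frac{2+\lambda'}{2\gamma}e_i,\qquad h_j=\frac6n\sum_lW_{jl}\sum_{i\in I_l}\bar e_i,$$
$$\psi(x)=\tfrac12e_G+\big(\tfrac14+\tfrac x\nu\big)e_R+\big(\tfrac14-\tfrac x\nu\big)e_O.$$
For $i\in I_j$, set
$$\phi((i,\sigma),a)=\psi(\rho+\sigma b+2a\sigma\kappa bc_j)+a(\kappa\bar e_i+\sigma h_j)+pe_*.$$
For each pair, $p\ge0$ is chosen to make $\|\phi\|_{\Lambda^{-1}}=u$.

**Validity.** The coefficients of $\psi$ used here form a probability vector, and the other terms carry no reward or transition mass. So all rewards and transitions are valid.

We have $\|\bar e_i\|\le6$ and $\|h_j\|\le144/\sqrt n\le2\kappa$. Without $pe_*$, the $\Lambda^{-1}$-norm is thus at most $N_0^{-1/2}+8\kappa\le u$. Hence $p$ exists and is at most $2u$, and all features have norm at most $2$.

After rescaling, $\|\theta\|=2\sqrt2$ and $\|\mu f\|\le2\sqrt{mn+3}\,\|f\|$. Definition 2.1 therefore holds if $d\ge5mn$, which is implied by
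$$d\ge Cm\log(2m)\max\{1,\beta/H\}^2.\tag{4}$$

### B.2 One Backup

Let $(i,\sigma_{i,a})$ be the sampled successor of probe $i$ under action $a$, and put $\xi_i=(\sigma_{i,+}-\sigma_{i,-})/2$. These variables are independent. They equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

Let $\mathcal E$ be the event that, for every $j$,
$$\Big|\sum_{i\in I_j}\xi_i\Big|\le\frac{\kappa n}{30},\qquad 0.45n\le\sum_{i\in I_j}\xi_i^2\le0.55n.$$
By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2m(e^{-\kappa^2n/1800}+e^{-n/200})\le0.1$.

For $V\in[0,H]^{\mathcal S}$, define
$$\Delta_i(V)=\frac{V(i,+)-V(i,-)}2,\qquad X_j(V)=\frac3{\kappa bn}\sum_{i\in I_j}\xi_i\Delta_i(V),\qquad g_j=2\kappa b\,\ell_j(X(V)),$$
$$t(V)=\nu\Big(\frac34+\frac\gamma2\big(V(G)+V(O)\big)\Big),\qquad B(V)=t(V)+\rho-\beta u.$$
Because $\Lambda$ is diagonal, the regression gives $\hat w(V)^\top e_*=0$ and
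$$\hat w(V)^\top\bar e_i=\xi_i\Delta_i(V),\qquad\hat w(V)^\top h_j=g_j-2\kappa bc_j,\qquad\hat w(V)^\top\psi(x)=t(V)+x.$$
Maximizing over the two actions, we obtain for $i\in I_j$
$$TV(i,\sigma)=\operatorname{clip}_{[0,H]}\Big(B(V)+\sigma b+\big|\kappa\xi_i\Delta_i(V)+\sigma g_j\big|\Big).\tag{5}$$
We also have
$$TV(G)=\operatorname{clip}_{[0,H]}\Big(\nu(1+\gamma V(G))-\frac\beta{\sqrt{N_0+\lambda'}}\Big),$$
and the same formula holds at $O$ with reward zero. Hence
$$|TV(G)-1-\gamma V(G)|\le\iota,\qquad 0\le TV(O)\le\gamma V(O).\tag{6}$$
Call $V$ *active* if $1/32\le B(V)\le H-1/32$.

**Lemma B.1.** *On $\mathcal E$, every $V\in[0,H]^{\mathcal S}$ satisfies the following.*

*(a) $|\Delta_i(TV)|\le b+\kappa|\Delta_i(V)|$ for all $i$.*

*(b) Suppose $|\Delta_i(V)|\le2b$ for all $i$. If $B(V)\le-1/32$, then $TV$ vanishes on the cell states. If $V$ is active, then $|\Delta_i(TV)-b|\le\kappa|\Delta_i(V)|$ for all $i$.*

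*(c) Suppose $V$ is active and $\Delta_i(V)\in[0.9b,1.1b]$ for all $i$. Then $|X_j(TV)|\le1.92$ for all $j$, and*
$$\ell_j(X(V))\ge1\Rightarrow X_j(TV)\ge1.1,\qquad\ell_j(X(V))\le-1\Rightarrow X_j(TV)\le-1.1.$$

*Proof.* We use the identity
$$\tfrac12\big(|y+g|-|y-g|\big)=\operatorname{sign}(y)\operatorname{clip}_{[-|y|,|y|]}(g).\tag{7}$$
Part (a) follows from (5) and (7), because clipping is 1-Lipschitz.

In (b), we have $|g_j|\le6\kappa b+48b$. The terms added to $B(V)$ in (5) thus have total magnitude at most $50b<1/32$. If $B(V)\le-1/32$, all cell values are clipped to zero. If $V$ is active, none is clipped, and (7) gives the claim.

In (c), equations (5) and (7) give
$$X_j(TV)=\frac3{\kappa n}\sum_{i\in I_j}\xi_i+\frac3{\kappa bn}\sum_{i\in I_j}\xi_i^2\operatorname{clip}_{[-\kappa\Delta_i(V),\,\kappa\Delta_i(V)]}(g_j).$$
The first term has magnitude at most $0.1$. The second has magnitude at most $3(0.55)(1.1)=1.815$. If $|\ell_j(X(V))|\ge1$, then $|g_j|\ge2\kappa b$ and every clip saturates. The second term then has the sign of $\ell_j(X(V))$ and magnitude at least $3(0.45)(0.9)=1.215$. ∎

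### B.3 Proof of Theorem 3.5

Take $m=1$ and $\ell(X)=\frac32-3X$. Condition (4) holds. We work on $\mathcal E$.

**1. Choosing the offset.** By (6), $V_k(O)=0$ and $|V_k(G)-H(1-\gamma^k)|\le H\iota$. Therefore
$$|t(V_k)-\bar t_k|\le\iota+\frac{H\iota}2\le\frac1{32},\qquad\text{where }\bar t_k=\frac14+\frac H2(1-\gamma^{k+1}).$$
Let $k_0$ be the first index with $\bar t_{k_0}>\beta u$. It exists because $\beta u\le H/8$. If $k_0=0$, take $\rho=1/16$.

If $k_0\ge1$, then $\bar t_{k_0-1}\le H/8$ implies $\gamma^{k_0}\ge3/4$. So $\bar t_{k_0}-\bar t_{k_0-1}=\gamma^{k_0}/2>1/4$. Take $\rho=-1/16$ if $\bar t_{k_0}-\beta u\ge1/8$, and $\rho=1/16$ otherwise.

In every case, $\bar t_k+\rho-\beta u$ is at most $-1/16$ for $k<k_0$ and at least $1/16$ for $k\ge k_0$. It never exceeds $H/2+5/16$. Hence $B(V_k)\le-1/32$ for $k<k_0$, and $V_k$ is active for $k\ge k_0$.

**2. Oscillation of the values.** By Lemma B.1(b), the cell values vanish through iteration $k_0$, and $\Delta_i(V_{k_0+1})=b$ for all $i$. By the same lemma, all later $\Delta_i$ stay in $[0.9b,1.1b]$.

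On $\mathcal E$ we have $|X(V_{k_0+1})|\le0.1$, so $\ell(X(V_{k_0+1}))\ge1$. Part (c) gives $X(V_{k_0+2})\ge1.1$. Now $X\ge1.1$ implies $\ell(X)\le-1$, and $X\le-1.1$ implies $\ell(X)\ge1$. From this point on, $X(V_k)$ alternates in sign and has magnitude at least $1.1$.

The map $X$ is $3/(\kappa b)$-Lipschitz. Thus $\|V_{k+1}-V_k\|\ge2\kappa b/3$ for all $k\ge k_0+2$, which is the first claim.

**3. Oscillation of the return.** Suppose $\beta\ge H$, so that $\beta u=H/8$. Add a state $s_0$ with no samples and no incoming transitions. This leaves all other values unchanged. Its features are
$$\phi(s_0,+)=\psi(0)+h_1+pe_*,\qquad\phi(s_0,-)=qe_G+(1-q)e_O.$$
As before, $p$ makes the first feature have $\Lambda^{-1}$-norm $u$. The true values of the two actions are $H/2+1/4$ and $qH$. Moreover,
$$Q_{V_k}(s_0,+)=t(V_k)-H/8-6\kappa b\,X(V_k).$$

The recursion for $V_k(G)$ is a deterministic scalar contraction. So $t(V_k)$ converges to a limit $t_\infty$ within $1/32$ of $H/2+1/4$. Likewise, $Q_{V_k}(s_0,-)$ converges to a continuous deterministic function $F(q)$ satisfying
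$$|F(q)-qH|\le\iota+\gamma H\iota\le1/32.$$
By the intermediate value theorem, choose $q\in[0,1]$ with $F(q)=t_\infty-H/8$.

The difference of the two estimates is now $-6\kappa bX(V_k)+o(1)$. So the greedy action at $s_0$ eventually alternates. Since $qH\le3H/8+1/4+1/16$, the true values of the two actions differ by at least $H/8-1/16\ge H/12$. Finally, $N_0$ can be arbitrarily large. ∎

### B.4 Proof of Theorem 3.7

**1. The instance.** Take a Pure-Circuit instance with $m$ nodes (Lemma C.3). For a NOR gate with inputs $x,y$ and output $z$, set
$$\ell_z=-3-2X_x-2X_y.$$
For a PURIFY gate with input $x$ and outputs $y,z$, set
$$\ell_y=2X_x+1,\qquad\ell_z=2X_x-1.$$

Choose $d$ polynomial in $m$ with $d^{2\alpha}\ge Cm\log(2m)$ and $d\ge H^2$. Then (4) holds. Build the MDP with $\rho=0$ and polynomial $N_0$, and sample the data using fair coins.

Only the coefficients $p$ can be irrational, and they affect only $\Gamma$. Round them to polynomially many bits, so that $T$ changes by at most $1/(4000\sqrt d)$. Run the assumed algorithm on the rounded instance. With probability at least $0.4$, the event $\mathcal E$ holds and the output satisfies, for the unrounded operator,
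$$\|TV-V\|\le\epsilon:=b/\sqrt d\le\kappa b/81.$$

**2. Structure of the output.** By (6), $V(O)\le H\epsilon$ and $|V(G)-H|\le H(\iota+\epsilon)$. Hence
$$|t(V)-H/2-1/4|\le H\iota+H\epsilon\le1/16,$$
and $V$ is active.

Lemma B.1(a) gives $|\Delta_i(V)|\le(b+\epsilon)/(1-\kappa)\le2b$. Part (b) then gives $|\Delta_i(V)-b|\le2\kappa b+\epsilon\le0.1b$, so part (c) applies. We also have $|X_j(V)-X_j(TV)|\le3\epsilon/(\kappa b)<0.04$. Writing $X=X(V)$, we conclude that
$$|X_j|\le2,\qquad\ell_j(X)\ge1\Rightarrow X_j\ge1,\qquad\ell_j(X)\le-1\Rightarrow X_j\le-1.$$

**3. Decoding.** Label node $j$ by $1$ if $X_j\ge1$, by $0$ if $X_j\le-1$, and by $\bot$ otherwise.

At a NOR gate, two inputs labeled $0$ give $\ell_z\ge1$. An input labeled $1$ gives $\ell_z\le-3-2+4=-1$.

At a PURIFY gate, $X_x\ge1$ makes both forms at least $1$, and $X_x\le-1$ makes both at most $-1$. In every case, either $X_x\ge0$ and $\ell_y\ge1$, or $X_x\le0$ and $\ell_z\le-1$. So at least one output is labeled $0$ or $1$.

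The labels therefore solve the instance. A solution can be checked in polynomial time, so repetition amplifies the success probability. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions on a finite set. Suppose it contains zero and has pseudo-dimension at most $p$, where $p\ge1$. For independent $S_\tau$ and weights with $\sum_\tau a_\tau^2\le1$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_\tau a_\tau\big(f(S_\tau)-\mathbb Ef(S_\tau)\big)\le C\sqrt p.$$

*Proof.* For every probability measure $Q$ and $\epsilon\in(0,1)$, the class has an $\epsilon$-cover in $L^2(Q)$ of size at most $(C/\epsilon)^{Cp}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Symmetrize and condition on the $S_\tau$. The resulting Rademacher process is sub-Gaussian for the $L^2(Q)$ metric, where $Q$ puts mass proportional to $a_\tau^2$ on $S_\tau$. Dudley's entropy integral gives the bound. ∎

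**Lemma C.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *For adaptive data and a fixed $f$, with probability at least $1-\delta$,*
$$\|Z(f)\|^2\le\|f\|^2\big(2\log(1/\delta)+d\log(1+N/\lambda)\big).$$

This is the cited theorem applied to $\|f\|$-sub-Gaussian noise, with $\det\Lambda\le(\lambda+N)^d$. For independent data it holds conditionally on the pairs.

**Lemma C.3 (Deligkas et al., 2022, Theorem 2.1).** *The following problem, Pure-Circuit, is PPAD-complete. We are given a circuit, possibly cyclic, in which each node is the output of exactly one gate. We must label the nodes by $0,1,\bot$ subject to two rules.*

- *A NOR gate has output $1$ if both inputs are $0$, and output $0$ if either input is $1$.*
- *A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.*
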